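# A short proof and a correction of the equilibrium theorem for the hybrid reinsurance and investment game with bounded memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Zhou, Xiao, Gao and Zhong (2019) described the equilibrium of a game between a price-setting reinsurer and two competing insurers with exponential utilities, delayed wealth and a CEV stock. We give a short proof of their theorem, in corrected form and under their parameter restrictions. It uses no HJB equation. One Itô computation and the inequality $e^{-x}\ge 1-x$ reduce all three control problems to a static game, for all square-integrable strategies. As in the original derivation, the insurers' response is a Nash equilibrium for each deterministic premium, and the reinsurer optimizes against this response rule. The ten original cases give the right premium whenever exactly one of them holds. They can overlap or all fail, and we determine the premium in those events too. We also give value functions that remain valid when the case changes over time. The original investment formulas are proved for elasticity $\beta\ge0$ and $\beta=-1/2$. For the other elasticities, with the stock absorbed at zero, we supply the missing term.

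## 1 Introduction

A reinsurer that raises its price earns more on each unit of risk but is offered fewer units. Chen and Shen (2018) modelled this trade-off as a stochastic Stackelberg game. Bensoussan et al. (2014) studied competition between insurers who compare their terminal wealth. Shen and Zeng (2014) and A and Li (2015) let an insurer's wealth depend on its recent history.

Bai et al. (2019) combined these three features. Their Theorems 1 and 2 give the equilibrium and the value functions, with ten cases for the premium. The proof solves the players' HJB equations with trial functions, integrates case by case, and ends with a separate verification argument. The integrability estimate in that argument is computed only along the candidate strategy. All our references to that paper are to the arXiv version of October 2019.

The closest later work we know is Hu and Kong (2026a,b). They treat many insurers, reduce the game to a static mean–variance game, and optimize the premium across the thresholds at which insurers change behaviour. They also point out that the reinsurer's objective may fail to be concave. Their reduction relies on Gaussian wealth: controls and coefficients are constant, and there is no delay. It therefore does not yield the theorem considered here.

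Our proof obtains a static reduction path by path. Its ingredients are known.

- The combination $X+\eta Y$ of current and past wealth comes from the theory of solvable delay problems (Elsanosi et al., 2000).
- Identifying optimal marginal utility with a martingale density is the basis of exponential utility duality (Frittelli, 2000; Delbaen et al., 2002). Hu et al. (2005) give a related martingale method, and Wang et al. (2007) apply the martingale approach to insurers.
- Espinosa and Touzi (2015) use the passage to relative portfolios.
- Cutting the horizon into short intervals is a standard way of checking Novikov's condition (Liptser and Shiryaev, 2001, Section 6.2). We apply it to the optimality inequality itself.

This paper makes two contributions.

(1) One verification inequality covers all three players and all ten cases. It needs no uniform integrability of utilities. What remains is to maximize a continuous, piecewise quadratic function of the premium.

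(2) The original theorem is not true in the full generality of its wording, so we do not prove it verbatim. We prove it with the following amendments, each of which is necessary.

- A selection rule is needed when several cases hold or none does (Examples 1 and 2).
- The value functions must be integrated across changes of case (Remark 2).
- If $\beta<0$, $\beta\ne-1/2$ and the stock is absorbed at zero, an extra term appears (Proposition 1).
- The equilibrium must be understood as in the original derivation (Definition 2). The conclusion fails if the reinsurer may commit to a random premium and the insurers then re-optimize (Example 3).

Section 2 sets out the model. Section 3 states the results, Section 4 gives the examples, and Section 5 concludes. Appendices A–C contain the whole proof of the main theorem, and Appendix D treats the remaining elasticities.

## 2 Model setup

We work on a filtered probability space satisfying the usual conditions. It carries Brownian motions $W_1,W_2$ with correlation $\rho\in[0,1)$, and a Brownian motion $W$ independent of them. The game starts at a time $t\in[0,T]$ from deterministic data, and $v$ denotes running time. Throughout, $\{i,j\}=\{1,2\}$ labels the insurers, $L$ labels the reinsurer, and $n\in\{L,1,2\}$.

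### 2.1 Dynamics of the surplus processes

Insurer $i$ has expected claim rate $a_i>0$, claim volatility $\sigma_i>0$ and safety loading $\theta_i>0$. It retains a proportion $q_i\in[0,1]$ of its claims. The reinsurer chooses a premium $p$ in
$$\mathcal P=[c_F,\bar c],\qquad c_F=\max_i(1+\theta_i)a_i,\qquad \bar c=(1+\bar\theta)\max_i a_i,$$
where $\bar\theta>\max_i\theta_i$. With $\ell_i=\theta_ia_i-(p-a_i)(1-q_i)$, the surpluses satisfy
$$dI_i=\ell_i\,dv+q_i\sigma_i\,dW_i,\qquad dI_L=\sum_i(1-q_i)\big[(p-a_i)\,dv+\sigma_i\,dW_i\big].$$
Let $\Sigma$ be the covariance matrix of $(\sigma_1W_1(1),\sigma_2W_2(1))$.

### 2.2 Dynamics of the financial assets

The interest rate is $r_0>0$. The stock follows
$$dS=S(r\,dv+\sigma S^\beta dW),\qquad S(t)=s>0,$$
with $r>r_0$ and $\sigma>0$. Let $\tau$ be the time at which $S$ reaches zero. The stock does not explode. If $\beta\ge0$ then $\tau=\infty$, and if $\beta<0$ and $t<T$ then $P(\tau<T)>0$ (Jeanblanc et al., 2009, Sections 6.3–6.4). Bai et al. do not specify what happens at $\tau$. We use the usual convention that the stock is absorbed and trading in it stops; see also Remark 3.

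Put $\xi=S^{-2\beta}$ and $\lambda=(r-r_0)\sqrt\xi/\sigma$. Before $\tau$, the excess return is
$$dR=\frac{dS}{S}-r_0\,dv=\sigma S^\beta(dW+\lambda\,dv),$$
and Itô's formula gives
$$
\begin{aligned}
d\xi&=\big[\beta(2\beta+1)\sigma^2-2\beta r\xi\big]dv-2\beta\sigma\sqrt\xi\,dW\\
&=\big[\beta(2\beta+1)\sigma^2-2\beta r_0\xi\big]dv-2\beta\xi\,dR .
\end{aligned}\tag{2.1}
$$

### 2.3 Wealth processes with delay

Player $n$ invests the amount $b_n$ in the stock. Starting from a continuous history, its wealth solves
$$dX_n=(A_nX_n+B_nY_n+C_nZ_n)\,dv+dI_n+b_n\,dR,\tag{2.2}$$
where
$$Y_n(v)=\int_{-h_n}^0e^{\alpha_nx}X_n(v+x)\,dx,\qquad Z_n(v)=X_n(v-h_n).$$
Here $\alpha_n,h_n>0$, $B_n,C_n\ge0$ and $A_n=r_0-B_n-C_n$.

**Definition 1** (Admissible strategy). Let $\mathcal U$ be the vector space of progressively measurable processes $u$ that vanish from $\tau$ on and satisfy
$$E\int_t^{\tau\wedge T}u^2(1+S^{2\beta})\,dv<\infty .$$
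A profile is admissible if $p$ and $q_i$ are progressively measurable with values in $\mathcal P$ and $[0,1]$, and each $b_n\in\mathcal U$. The strategy sets are denoted by $\Pi_L,\Pi_1,\Pi_2$.

Bai et al. require $E\int b_n^2\,dv<\infty$ and $E\sup|X_n|^2<\infty$. Since (2.2) is linear, the Itô isometry and the inequalities of Doob and Gronwall show that this is the same class.

### 2.4 The hybrid game problem

Fix $\gamma_n>0$, $\eta_n\in(0,1)$ and $k_i\in[0,1]$. Define
$$\Xi_L=X_L+\eta_LY_L,\qquad \Xi_i=(X_i+\eta_iY_i)-k_i(X_j+\eta_jY_j).$$
Player $n$ maximizes $\mathcal J_n=-\gamma_n^{-1}E\,e^{-\gamma_n\Xi_n(T)}$.

**Definition 2** (Equilibrium). An equilibrium consists of a response rule $(q_i(v,p),b_i^*)_{i=1,2}$ and a strategy $(p^*,b_L^*)\in\Pi_L$, with $p^*$ deterministic, such that:

1. for every deterministic Borel premium $p(\cdot)$, the strategies $(q_i(\cdot,p(\cdot)),b_i^*)$ form a Nash equilibrium in $\Pi_1\times\Pi_2$;
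2. when the insurers follow the rule, $(p^*,b_L^*)$ maximizes $\mathcal J_L$ over $\Pi_L$.

The resulting expected utilities are the value functions $V^n$.

Random deviations are allowed in both parts. This is the problem solved in Appendix A of Bai et al. There, an insurer's trial function has a deterministic coefficient containing time integrals of $p$, and the resulting rule is inserted into the reinsurer's equation.

## 3 Solution to the hybrid game for CARA preference

From now on we impose the parameter restrictions of Bai et al.:
$$C_n=\eta_ne^{-\alpha_nh_n},\quad B_n=\eta_n(\alpha_n+A_n+\eta_n),\quad A_1+\eta_1=A_2+\eta_2,\quad k_1k_2<1.\tag{3.1}$$
Their further condition $k_1k_2\rho^2<1$ follows from these.

### 3.1 Equilibrium strategy and value functions

Put $\varphi_n(v)=e^{(A_n+\eta_n)(T-v)}$ and $\Gamma_n=\gamma_n\varphi_n$, so that $\varphi_1=\varphi_2$. Define
$$g_1(v)=-\frac{(r-r_0)^2}{2\sigma^2}\int_v^Te^{-2\beta r_0(x-v)}dx,\qquad g(v)=\beta(2\beta+1)\sigma^2\int_v^Tg_1(x)\,dx,$$
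$$G(v,s)=g_1(v)s^{-2\beta}+g(v),\qquad u^*=\Big[\frac{r-r_0}{\sigma^2}-2\beta g_1\Big]\xi .$$

The static game at time $v$ has the mean–variance payoffs
$$H_n(v,p,q)=m_n-\tfrac12\Gamma_n(v)\,y_n^\top\Sigma y_n .$$
The drifts $m_n$, the claim exposures $y_n$ and the scaled stock exposures $u_n$ are as follows.

| $n$ | $m_n$ | $y_n$ | $u_n$ |
|---|---|---|---|
| $L$ | $\sum_i(p-a_i)(1-q_i)$ | $(1-q_1,\,1-q_2)$ | $\Gamma_Lb_L$ |
| $1$ | $\ell_1-k_1\ell_2$ | $(q_1,\,-k_1q_2)$ | $\Gamma_1(b_1-k_1b_2)$ |
| $2$ | $\ell_2-k_2\ell_1$ | $(-k_2q_1,\,q_2)$ | $\Gamma_2(b_2-k_2b_1)$ |

Suppressing $v$, write
$$N_i(p)=\frac{p-a_i}{\Gamma_i\sigma_i^2},\qquad \kappa_i=\frac{k_i\rho\sigma_j}{\sigma_i},\qquad K=\frac1{1-\kappa_1\kappa_2}.$$
The response rule will be
$$q_i(p)=\min\big\{1,\ N_i+\kappa_i,\ K(N_i+\kappa_iN_j)\big\}.\tag{3.2}$$
Let $J(p)=\{i:q_i(p)<1\}$ be the set of buyers, and let $f(p)=H_L(p,q(p))$. Appendix A shows that $q(p)=q^{J(p)}(p)$, where the affine functions $q^J$ are given below.

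| $J$ | $J(p)=J$ exactly when | $q^J(p)$ |
|---|---|---|
| $\emptyset$ | $N_i+\kappa_i\ge1$ for both $i$ | $(1,1)$ |
| $\{j\}$ | $K(N_i+\kappa_iN_j)\ge1>N_j+\kappa_j$ | $q_i=1,\ q_j=N_j+\kappa_j$ |
| $\{1,2\}$ | $K(N_i+\kappa_iN_j)<1$ for both $i$ | $q_i=K(N_i+\kappa_iN_j)$ |

*Table 1: The insurers' response.*

For $J\neq\emptyset$ write $(1,1)-q^J(p)=d-pz$. The vector $z$ is nonnegative and nonzero. Hence $f_J(p)=H_L(p,q^J(p))$ is a strictly concave quadratic, with vertex
$$p_J=\frac{\sum_i(d_i+a_iz_i)+\Gamma_L\,d^\top\Sigma z}{2(z_1+z_2)+\Gamma_L\,z^\top\Sigma z}.\tag{3.3}$$
In particular,
$$p_{\{j\}}=a_j+\Gamma_j\sigma_j^2(1-\kappa_j)M_j,\qquad M_j=\frac{\Gamma_j+\Gamma_L}{2\Gamma_j+\Gamma_L},$$
and $p_{\{1,2\}}$ is the ratio $P^N/P^D$ of Bai et al. Let $\bar p_J$ be the point of $\mathcal P$ nearest to $p_J$. Finally, let $\hat p=\min_id_i/z_i$, computed for $J=\{1,2\}$. Both insurers buy exactly when $p<\hat p$.

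| Cases | Condition | Premium |
|---|---|---|
| (1) | $J(c_F)=\emptyset$ | any $p\in\mathcal P$ |
| (2), (3), (4) | $J(\bar p_{\{2\}})=\{2\}$ | $\bar p_{\{2\}}$ |
| (5), (6), (7) | $J(\bar p_{\{1\}})=\{1\}$ | $\bar p_{\{1\}}$ |
| (8), (9), (10) | $J(\bar p_{\{1,2\}})=\{1,2\}$ | $\bar p_{\{1,2\}}$ |

*Table 2: The ten cases. The three cases in a row correspond to $p_J\ge\bar c$, $p_J\le c_F$ and $c_F<p_J<\bar c$.*

**Theorem 1.** *Assume (3.1), and let $\beta\ge0$ or $\beta=-1/2$. An equilibrium in the sense of Definition 2 is given by the rule (3.2), the investments*
$$b_L^*=\frac{u^*}{\gamma_L\varphi_L},\qquad b_i^*=\frac{u^*}{(1-k_1k_2)\varphi_i}\Big(\frac1{\gamma_i}+\frac{k_i}{\gamma_j}\Big),\tag{3.4}$$
*and any Borel premium $p^*$ chosen at each time as follows.*

- *(a) If exactly one case of Table 2 holds, take its premium.*
- *(b) If several cases hold, take among their premiums one with the largest value of $f$.*
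- *(c) If no case holds, take $\hat p$.*

*With $q^*(v)=q(v,p^*(v))$, the value functions are*
$$V^n=-\frac1{\gamma_n}\exp\big\{-\Gamma_n(t)\Xi_n(t)+g_1(t)s^{-2\beta}+g_2^n(t)\big\},\tag{3.5}$$
$$g_2^n(t)=g(t)-\int_t^T\Gamma_n(v)H_n\big(v,p^*(v),q^*(v)\big)\,dv.\tag{3.6}$$

**Proof.** See Appendix A. ∎

**Remark 1.** Table 2 is the list of Bai et al., with their numbering. To recover their inequalities, insert Table 1 and use $N_j(p_{\{j\}})=(1-\kappa_j)M_j$. Their Cases (2) and (5) omit the condition $N_j(\bar c)+\kappa_j<1$, which follows from $0<N_j(\bar c)\le(1-\kappa_j)M_j$ and $0<M_j<1$. Thus (a) is their prescription, while (b) and (c) complete it.

**Remark 2.** Their thirty expressions for $g_2^n$ are the integral (3.6), evaluated as though the case holding at time $t$ persisted until $T$. When the case changes, (3.6) must be used instead. This happens in their own numerical example, which passes from Case (8) to Case (10).

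### 3.2 Verification theorem

The first lemma expresses the gains from $u^*$ through the market price of risk. The second bounds the effect of departing from $u^*$. Both hold for every $\beta$. We write $\mathcal E$ for the stochastic exponential, and stochastic integrals start at $t$ unless indicated otherwise.

**Lemma 1.** *There is $\varepsilon>0$ with $\sup_{t\le v\le T}Ee^{\varepsilon\xi(v)}<\infty$. Moreover, $u^*\in\mathcal U$ and*
$$\int_t^Tu^*dR=\int_t^T\lambda\,dW+\frac12\int_t^T\lambda^2dv-G(t,s)+g(\tau\wedge T).\tag{3.7}$$

**Lemma 2.** *Let $\Lambda$ be a sum of integrals of bounded progressively measurable processes against $W_1$ and $W_2$. Put $D=\mathcal E(-\int\lambda\,dW-\Lambda)$. Then, for every $u\in\mathcal U$,*
$$E\Big[D(T)\exp\Big(-\int_t^Tu\,dR\Big)\Big]\ge1,$$
*with equality for $u=0$.*

**Proof.** See Appendix B for both lemmas. ∎

**Theorem 2** (Verification theorem). *Assume (3.1), and let $\beta\ge0$ or $\beta=-1/2$. Fix an admissible profile and a player $n$. Suppose that $H_n(v,p(v),q(v))\le\bar H(v)$ for a bounded deterministic Borel function $\bar H$. Then*
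$$\mathcal J_n\le-\frac1{\gamma_n}\exp\Big\{-\Gamma_n(t)\Xi_n(t)+G(t,s)-\int_t^T\Gamma_n\bar H\,dv\Big\}.$$
*Equality holds if $H_n=\bar H$ and $u_n=u^*$.*

**Proof.** See Appendix C. ∎

### 3.3 Special cases

**Special case 1: the set of buyers does not depend on the price.** Suppose $J(c_F)=J(\bar c)$. Since (3.2) is nondecreasing in $p$, the set $J(p)$ is constant on $\mathcal P$. Exactly one case then holds, and the original prescription needs no change.

**Special case 2: the remaining elasticities.** The term $g(\tau\wedge T)$ in (3.7) vanishes for $\beta\ge0$, because $\tau=\infty$. It vanishes for $\beta=-1/2$, because $g\equiv0$. Otherwise it is a bounded claim that has to be hedged. By Lemma 2, $dQ=\mathcal E(-\int\lambda\,dW)(T)\,dP$ defines a probability measure.

**Proposition 1.** *Assume (3.1), and let $\beta<0$, $\beta\ne-1/2$ and $t<T$, with the stock absorbed at zero. Put $\bar g=E^Q[g(\tau\wedge T)]$. There is $w\in\mathcal U$ with*
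$$g(\tau\wedge T)=\bar g+\int_t^Tw\,dR .$$
*Theorems 1 and 2 hold with $u^*-w$ in place of $u^*$, and with $\bar g$ subtracted from the exponents. The premium and retentions are unchanged. Moreover $\bar g\ne0$, so the uncorrected value functions are wrong.*

**Proof.** See Appendix D. ∎

**Remark 3.** Appendix C of Bai et al. uses the first line of (2.1) on the whole horizon. For $\beta<-1/2$ one can make this true by letting $\xi$ reflect at zero, with no stock held while $\xi=0$. Under that convention, Appendices A–C below apply with $\tau=\infty$, and Theorem 1 holds as stated.

## 4 Numerical examples

In all three examples we take $\beta=0$, $k_1=k_2=0$, $\sigma_1=\sigma_2=1$ and $\rho=1/2$. We also take
$$\alpha_n=h_n=1,\qquad \eta_n=B_n=\tfrac1{10},\qquad r_0=C_n=\tfrac1{10e}.$$
Then (3.1) holds and $\Gamma_n\equiv\gamma_n$. These data arise from the common-shock model of Bai et al. with claim sizes $1/a_i$, total intensities $a_i^2$ and common intensity $a_1a_2/2$.

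### 4.1 The list of cases

**Example 1** (Two cases hold). Let $a_i=\theta_i=1$, $\bar\theta=5$ and $(\gamma_1,\gamma_2,\gamma_L)=(2,8,1)$. Then $\mathcal P=[2,6]$, $\hat p=3$, and
$$p_{\{1,2\}}=1+\tfrac{188}{101}\in(2,3),\qquad p_{\{2\}}=1+\tfrac{72}{17}\in(3,6).$$
Cases (10) and (4) both hold. The corresponding values of $f$ are $997/808$ and $32/17$. By the equality in Theorem 2, the premium of Case (10) is strictly suboptimal.

**Example 2** (No case holds). Let $(a_1,a_2)=(18,10)$, $\theta_i=1/36$, $\bar\theta=1/9$ and $(\gamma_1,\gamma_2,\gamma_L)=(1,12,12)$. Then $\mathcal P=[18.5,20]$. The set of buyers is $\{1,2\}$ below $\hat p=19$, and $\{2\}$ from $19$ on. Since $p_{\{1,2\}}=19+\frac1{61}$ and $p_{\{2\}}=18$, none of the ten cases holds. The unique maximizer of $f$ is $19$.

### 4.2 Commitment to a random premium

The wording of the game in Bai et al. also permits a stronger reading. The reinsurer commits to any adapted premium, and the insurers respond optimally to that whole process. Under this reading their conclusion fails, even when only Case (10) holds.

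**Example 3.** Let $t=0$, $T=2$, $a_i=\gamma_n=1$, $\theta_i=1/2$ and $\bar\theta=9/10$. Write $x=p-1$. The rule (3.2) is $q_i=x$, and
$$f=2x(1-x)-\tfrac32(1-x)^2$$
is maximal at $x^*=5/7$. Each insurer's payoff is $H_i=h(x)-\frac12(q_i-x)^2$, where $h(x)=\frac12-x+\frac12x^2$.

Let $\bar W=\frac23(W_1+W_2)$, so that $d\langle\bar W,W_i\rangle=dv$ and $d\langle\bar W\rangle=\frac43dv$. Let $\zeta$ be the first time that $|\bar W|=1$, capped at $1$. For small $\epsilon>0$, the reinsurer announces $x^*$ on $[0,1]$. On $(1,2]$ it announces the value $x_\epsilon=x^*+O(\epsilon)$ determined by
$$h(x_\epsilon)=h(x^*)+\epsilon\bar W(\zeta)+(\epsilon x^*+\epsilon^2/6)\zeta .$$
This is possible because $h'(x^*)\ne0$.

Let $q^\epsilon$ equal $x^*-\epsilon$ on $[0,\zeta]$, $x^*$ on $(\zeta,1]$, and $x_\epsilon$ on $(1,2]$. Put $\Lambda_i=\int q_i\,dW_i$ and $\Lambda'=\Lambda_i+\epsilon\bar W(\cdot\wedge\zeta)$. Completing the square gives, at time $2$,
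$$\Lambda_i+\tfrac12\langle\Lambda_i\rangle+\int_0^2H_i\,dv=\Lambda'+\tfrac12\langle\Lambda'\rangle+2h(x^*)-\tfrac12\int_0^2(q_i-q^\epsilon)^2dv .$$
The argument of Appendix C, with $\Lambda'$ in place of $\Lambda_i$, shows that $q^\epsilon$ is each insurer's unique optimal retention.

Under this response, uniformly in $\omega$,
$$\int_0^2H_L\,dv=2f(x^*)+\tfrac47\epsilon\zeta+O(\epsilon^2).$$
Let $D_\epsilon$ be the density $D_L(2)$ of Appendix C for this profile. These densities have mean one and converge in probability to $D_0$, hence in $L^1$. By (C.2), the reinsurer's utility with investment $b_L^*$ is
$$V^L\,E\big[D_\epsilon e^{-4\epsilon\zeta/7+O(\epsilon^2)}\big]=V^L\big(1-\tfrac47\epsilon E[D_0\zeta]+o(\epsilon)\big).$$
Since $V^L<0$ and $\zeta>0$, this exceeds $V^L$ for small $\epsilon$.

## 5 Conclusion

Under (3.1), the three players face the same investment problem after a linear change of portfolio. Once that problem is removed, the equilibrium of Definition 2 is found by solving a static game at each time. The ten cases of Bai et al. identify the optimal premium whenever exactly one holds. A comparison of values, or the threshold $\hat p$, settles every other configuration. We do not solve the different game, exhibited in Example 3, in which the reinsurer commits to a random premium.

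## Appendix A Proof of Theorem 1

We solve the static game at a fixed time and then apply Theorem 2, whose proof does not use Theorem 1.

**Step 1: the insurers.** The function $H_i$ is concave in $q_i$, and
$$\partial H_i/\partial q_i=\Gamma_i\sigma_i^2(N_i+\kappa_iq_j-q_i).$$
Since $N_i>0$ on $\mathcal P$, the static Nash conditions are
$$q_i=\min\{1,N_i+\kappa_iq_j\},\qquad i=1,2.\tag{A.1}$$
Eliminating $q_j$ gives
$$q_i=\min\{1,\ N_i+\kappa_i,\ N_i+\kappa_iN_j+\kappa_1\kappa_2q_i\}.$$
As $\kappa_1\kappa_2<1$, the unique solution is (3.2). Substituting each $q^J$ into (A.1) gives Table 1. By (3.2), $q(p)$ is continuous and nondecreasing, so $J(p)$ shrinks as $p$ grows.

**Step 2: the premium.** We show that rules (a)–(c) maximize $f$ on $\mathcal P$. If $J(c_F)=\emptyset$, then $f\equiv0$ and only Case (1) holds. Otherwise, let $p^\circ$ maximize the continuous function $f$.

First, $J(p^\circ)\ne\emptyset$. Indeed, suppose that nobody buys at some price, and let $p'>c_F$ be the least such price. As $p\uparrow p'$, the vector $y_L$ is nonnegative, nonzero and tends to zero. Since $p-a_i\ge\theta_ia_i>0$, the linear term of $H_L$ dominates the quadratic one. Thus $f>0$ just below $p'$, whereas $f=0$ when nobody buys.

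Suppose $p^\circ\ne\hat p$. By continuity, a buyer at $p^\circ$ still buys nearby. No second buyer appears nearby, because both buy exactly when $p<\hat p$. So $f=f_J$ near $p^\circ$, with $J=J(p^\circ)$, and strict concavity gives $p^\circ=\bar p_J$. A case of Table 2 therefore holds with premium $p^\circ$, and (a) or (b) selects a maximizer.

Suppose $p^\circ=\hat p$. Then $J(\hat p)=\{j\}$ for some $j$, and the only nonempty sets of buyers that can occur are $\{j\}$ and $\{1,2\}$. For both sets, $q^J(\hat p)$ solves (A.1), so $f_J(\hat p)=f(\hat p)$. Any case that holds, with set $J$, therefore satisfies
$$f(\bar p_J)=f_J(\bar p_J)\ge f_J(\hat p)=\max f .$$
Hence each of (a), (b) and (c) selects a maximizer.

The rules compare finitely many continuous functions of time, so a Borel choice of $p^*$ exists.

**Step 3: the dynamic game.** The investments (3.4) solve the linear system $u_L=u_1=u_2=u^*$. They are admissible by Lemma 1.

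Fix a deterministic premium and let insurer $j$ follow the rule. By Step 1, every strategy of insurer $i$ satisfies
$$H_i\le H_i\big(v,p(v),q(v,p(v))\big).$$
The right side is deterministic and is attained by the rule. Theorem 2 gives part 1 of Definition 2.

Now let both insurers follow the rule. By Step 2, every admissible premium, random or not, satisfies
$$H_L=f(v,p(v))\le f(v,p^*(v)).$$
Theorem 2 gives part 2. Its equality statement gives (3.5) and (3.6). ∎

## Appendix B Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $c=2|\beta|r+2\beta^2\sigma^2$. By the first line of (2.1), the positive process
$$\exp\big\{e^{-cv}\xi(v)-|\beta(2\beta+1)|\sigma^2v\big\}$$
has nonpositive drift, both before and after $\tau$. It is therefore a supermartingale, which gives the exponential moment with $\varepsilon=e^{-cT}$. The integrand $(u^*)^2(1+S^{2\beta})$ is at most a constant times $\xi^2+\xi$, so $u^*\in\mathcal U$.

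By definition,
$$g_1'=2\beta r_0g_1+\frac{(r-r_0)^2}{2\sigma^2},\qquad g'=-\beta(2\beta+1)\sigma^2g_1 .$$
Before $\tau$, the second line of (2.1) therefore gives
$$dG(v,S(v))=\tfrac12\lambda^2dv-2\beta g_1\xi\,dR .$$
Also, $(r-r_0)\sigma^{-2}\xi\,dR=\lambda\,dW+\lambda^2dv$. Consequently
$$u^*dR=\lambda\,dW+\tfrac12\lambda^2dv+dG .$$
Integrate up to $\tau\wedge T$, where $g_1\xi=0$. Since $u^*$ and $\lambda$ vanish after $\tau$, this proves (3.7). ∎

**Proof of Lemma 2.** Fix $[a,b]\subset[t,T]$. For $v\in[a,b]$ put
$$\Theta(v)=\int_a^v(\lambda\,dW+d\Lambda),\qquad \tilde D=\mathcal E(-\Theta)=\frac{D}{D(a)},\qquad \Delta(v)=\int_a^vu\,dR .$$
We have $d\langle\Theta\rangle\le C(1+\xi)\,dv$, with $C$ independent of the interval.

Suppose $6C(b-a)\le\varepsilon$. Jensen's inequality for the time average, together with Lemma 1, gives
$$Ee^{6\langle\Theta\rangle(b)}\le\sup_vEe^{\varepsilon(1+\xi(v))}<\infty .$$
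Now $\tilde D^2=\mathcal E(-4\Theta)^{1/2}e^{3\langle\Theta\rangle}$, and $\mathcal E(-4\Theta)$ is a supermartingale. By Cauchy–Schwarz, $\tilde D$ is bounded in $L^2$ over all stopping times in $[a,b]$. Doob's inequality then gives $\sup\tilde D\in L^2$. Also $\sup|\Delta|\in L^2$, because $u\in\mathcal U$.

Since $d\Delta=\sigma uS^\beta(dW+\lambda\,dv)$ and $\langle W,\Lambda\rangle=0$, the product rule shows that $\tilde D(1-\Delta)$ has no drift. Its supremum is integrable, so it is a martingale. Using $e^{-x}\ge1-x$,
$$E\big[\tilde D(b)e^{-\Delta(b)}\mid\mathcal F_a\big]\ge E\big[\tilde D(b)(1-\Delta(b))\mid\mathcal F_a\big]=1,$$
with equality if $u=0$.

Divide $[t,T]$ into finitely many such intervals. The variable in the lemma is the product of the corresponding positive factors $\tilde D(b)e^{-\Delta(b)}$. Conditioning successively from the last interval to the first proves the claim. ∎

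## Appendix C Proof of Theorem 2

Differentiating the definition of $Y_n$ gives
$$dY_n=(X_n-\alpha_nY_n-e^{-\alpha_nh_n}Z_n)\,dv .$$
With (2.2) and (3.1), this yields
$$d\big[\varphi_n(X_n+\eta_nY_n)\big]=\varphi_n(dI_n+b_n\,dR).$$
Put $\Lambda_n=\int\Gamma_n\,y_n\cdot(\sigma_1dW_1,\sigma_2dW_2)$, so that $\Gamma_nm_n\,dv=\Gamma_nH_n\,dv+\frac12d\langle\Lambda_n\rangle$. Since $\varphi_1=\varphi_2$, every player satisfies
$$\gamma_n\Xi_n(T)=\Gamma_n(t)\Xi_n(t)+\int_t^Tu_n\,dR+\Lambda_n(T)+\tfrac12\langle\Lambda_n\rangle(T)+\int_t^T\Gamma_nH_n\,dv .\tag{C.1}$$

For the stated values of $\beta$ we have $g(\tau\wedge T)=0$. Insert (3.7) into (C.1), and write $D_n=\mathcal E(-\int\lambda\,dW-\Lambda_n)$. The result is the pathwise identity
$$e^{-\gamma_n\Xi_n(T)}=e^{-\Gamma_n(t)\Xi_n(t)+G(t,s)}\;D_n(T)\exp\Big\{-\int_t^T(u_n-u^*)\,dR-\int_t^T\Gamma_nH_n\,dv\Big\}.\tag{C.2}$$
Bound $H_n$ by $\bar H$, take expectations, and apply Lemma 2 to $u_n-u^*\in\mathcal U$. Both inequalities are equalities when $H_n=\bar H$ and $u_n=u^*$. ∎

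## Appendix D Proof of Proposition 1

Work in the augmented filtration generated by the increments of $W$ after $t$, to which $S$ is adapted. Let $m$ be the $Q$-martingale with terminal value $g(\tau\wedge T)$. It is bounded by a constant $C$ and is constant after $\tau$. Apply Itô's representation theorem to $m\,\mathcal E(-\int\lambda\,dW)$ and then use the product rule. This gives
$$dm=\psi(dW+\lambda\,dv),$$
with $\psi=0$ after $\tau$. Set $w=\psi\sqrt\xi/\sigma$, so that $dm=w\,dR$.

To see that $w\in\mathcal U$, apply Itô's formula to $m^2$ and use $|2m\psi\lambda|\le\frac12\psi^2+2C^2\lambda^2$. On every interval $[t,v]$,
$$\tfrac12\int\psi^2\le C^2+2C^2\int\lambda^2-2\int m\psi\,dW .$$
Localizing and taking expectations gives $E\int_t^T\psi^2dv<\infty$. By Lemma 1 the right side is then in $L^2$, and hence so is $\int_t^T\psi^2dv$. Lemma 1, (2.1) and Doob's inequality also give $\sup\xi\in L^2$. Therefore
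$$E\int_t^{\tau\wedge T}w^2(1+S^{2\beta})\,dv\le\sigma^{-2}E\Big[(1+\sup\xi)\int_t^T\psi^2dv\Big]<\infty .$$

Subtracting $\int w\,dR=g(\tau\wedge T)-\bar g$ from (3.7) gives
$$\int_t^T(u^*-w)\,dR=\int_t^T\lambda\,dW+\frac12\int_t^T\lambda^2dv-\big(G(t,s)-\bar g\big).$$
Appendices C and A now apply with $u^*-w$ and $G-\bar g$.

Finally, $g$ is nonzero and of constant sign on $[t,T)$, while $g(T)=0$ and $Q(\tau<T)>0$. Hence $\bar g\ne0$. ∎
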